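# Single-Loop Reward Shaping for Language Models Converges at a Nearly $1/K$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level reward shaping supplements the sparse correctness signal of a generation task with a learned dense reward. Liu et al. (NeurIPS 2026) learn this reward by bilevel optimization. They state that their single-loop algorithm drives the average squared hyper-gradient to zero at the rate $O(\log K/\sqrt K)$. On general smooth stochastic problems, even variance reduction stops at $K^{-2/3}$. We show that language model rewards allow a nearly $1/K$ rate. Our algorithm uses one soft policy iteration step and two responses per iteration. Under the assumption of Liu et al., its error is controlled by a covering number of the values that the objective takes where its gradient is small. We prove that this number is bounded for every linear softmax head and every analytic network with soft-clipped weights. The resulting rate is $O(\log K\log\log K/K)$, with no concavity or gradient domination assumption. For the class of objectives we identify, this rate is optimal up to the factor $\log\log K$.

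## 1 Introduction

A language model that writes SQL or Cypher queries is usually trained with one bit of feedback per response, which says whether the query returned the right answer. Liu et al. [1] add a learned token-level reward. In their bilevel formulation, the lower level fits a KL-regularized policy to the shaped reward, and the upper level maximizes the correctness $J(\theta)$ of that policy. Their algorithm, RESHAPE, alternates one policy step with one reward step. Their main theorem states that
$$\frac1K\sum_{k=0}^{K-1}E\|\nabla J(\theta_k)\|^2=O\Big(\frac{\log K}{\sqrt K}\Big).$$

The best sample bounds we know in bilevel reinforcement learning (RL) have the same exponent [8, 9]. Variance reduction gives $\tilde O(K^{-2/3})$ in related problems [10, 11, 13], and this exponent is optimal in the black-box model [15, 16]. Faster rates are available when the gradient dominates the gap to the global optimum [17]. That condition excludes suboptimal stationary points, which language models do have.

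The black-box lower bounds use a different hard function for each accuracy, whereas a training run uses one fixed model. We show that one algorithm attains a nearly $1/K$ rate on every fixed model in several broad classes.

**Contribution statement.** The paper makes three contributions.

First, we give a single-loop algorithm with an instance-dependent guarantee (Theorem 1). It uses the assumption and the policy update of [1]. Its rate is never worse than $O(K^{-2/3}\log K)$, with constants independent of the numbers of states and actions. It uses a new exact formula for the hyper-gradient. Such a change is needed because the estimator of [1] has a persistent bias, and their theorem fails as stated (Proposition 1).

Second, we prove a gradient inequality on the whole parameter space for linear softmax heads and soft-clipped analytic networks (Lemma 3). It gives the rate $O(\log K\log\log K/K)$ in expectation. It also gives the almost sure rate $O(\log\log K/K)$ at an iterate that the algorithm identifies (Theorem 2).

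Third, we prove an $\Omega(\log K/K)$ lower bound on the average squared hyper-gradient. It applies to every algorithm that samples a bounded number of prompts per iteration (Theorem 3).

## 2 Related works

**Reward shaping.** Potential-based shaping is due to Ng et al. [2]. Log-likelihood ratios serve as token-level rewards in [3, 4]. The problem studied here is that of [1].

**Bilevel reinforcement learning.** Hyper-gradients for regularized lower levels are derived in [5, 6]. The model-based method of [6] attains $O(1/K)$ using exact expectations. To make the squared gradient at most $\epsilon$ from samples, [7] needs $\tilde O(\epsilon^{-3})$ samples at fixed regularization, and [8, 9] need $\tilde O(\epsilon^{-2})$. These three works also learn the lower level from samples. Like [1], we take each single policy step to be exact.

**Variance reduction.** Our recursive estimator is STORM [10] with importance weights, as in [11]. We keep the weights bounded by taking short steps, an idea from [12]. Bilevel and adaptive versions of STORM [13, 14] have the exponent $2/3$. Finite-sum methods reach $O(1/K)$ by passing over all summands [29], which here means all possible responses. Our new ingredients are the rule for the step size and momentum weight, and its analysis.

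**Tame geometry.** The closest optimization result is that of Fatkhullin et al. [17]. They reach value gap $\epsilon$ with $O(\epsilon^{-2})$ samples when the gradient norm is at least a constant times the global gap. Restarted SGD under Kurdyka–Łojasiewicz inequalities has rates that depend on the exponent of the inequality [18]. Josz [20] uses o-minimality to improve the rate of deterministic gradient descent. Covering numbers of near-critical values come from Yomdin's quantitative Sard theorem [21]. Selecting one small-gradient point on each level set follows Kurdyka [19]. To our knowledge, these covering numbers have not previously been used to bound the rate of a stochastic gradient method.

## 3 Preliminaries

Subsection 3.1 fixes notation, and Subsection 3.2 gives the intuition for the faster rate.

### 3.1 Markov decision process

A prompt $x$ is drawn from a distribution $\mathcal D$ on a finite set. We access $\mathcal D$ only through samples. A response $y=(a_0,\dots,a_T)$ consists of $H=T+1$ tokens from a finite vocabulary. The state at position $t$ is $s_t=(x,a_0,\dots,a_{t-1})$. The correctness reward $r_{\rm corr}$ is zero before position $T$ and equals $R(x,y)\in\{0,1\}$ at position $T$. We fix a discount $\gamma\in(0,1]$, a coefficient $\beta>0$, and a positive reference policy $\pi_{\rm ref}$.

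### 3.2 Few near-critical values help optimization

A variance-reduced method needs about $\epsilon^{-2}$ samples to raise the objective by $\epsilon$ in a region where the gradient has size $\epsilon$. In the worst case this happens $1/\epsilon$ times, for a total of $\epsilon^{-3}$. However, an ascent method passes through each range of objective values only once. If small gradients occur only near a few values, the total cost should therefore be about $\epsilon^{-2}$. Our algorithm achieves this without knowing where those values are.

## 4 Problem formulation

We first describe the reward models and then state the bilevel problem.

### 4.1 Shaping reward parameterization

As in [1], a softmax language model $\pi_\theta$ with $\theta\in\mathbb R^d$ defines the reward
$$r_\theta(s_t,a_t)=r_{\rm corr}(s_t,a_t)+\gamma^{-t}\log\frac{\pi_\theta(a_t|s_t)}{\pi_{\rm ref}(a_t|s_t)}.\tag{1}$$

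**Assumption 1** ([1]). *For every $(s,a)$, the map $\theta\mapsto\log\pi_\theta(a|s)$ is $C$-Lipschitz and has a $\bar C$-Lipschitz gradient.*

Three model classes satisfy this assumption automatically (Appendix A.6).

- **(M1) Linear softmax heads.** The logits are affine in $\theta$, with arbitrary fixed features. This includes tabular models.
- **(M2) Soft-clipped analytic networks.** The logits are real analytic in a weight vector $\omega$, and $\omega_i=\omega_i^0+\Lambda\tanh\theta_i$. The center $\omega^0$ and radius $\Lambda$ are arbitrary.
- **(M3) Periodic analytic models.** The logits are real analytic and periodic in each coordinate of $\theta$.

A transformer with softmax attention, GELU or SiLU activations, and a positive stabilizer in its normalization layers has logits that are analytic in its weights.

### 4.2 Bilevel optimization

The problem is
$$\max_\theta\ J(\theta)=\gamma^TE^{\pi_{r_\theta}}_{x\sim\mathcal D}[R(x,y)],\qquad
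\pi_{r_\theta}=\arg\max_\pi E^\pi\sum_{t=0}^T\gamma^t\Big(r_\theta(s_t,a_t)-\beta\log\frac{\pi(a_t|s_t)}{\pi_{\rm ref}(a_t|s_t)}\Big),$$
where the lower level is solved for each prompt. We use the constants
$$\sigma=\frac{CH}{\beta},\quad \lambda=\frac{2CH^2}{\beta\gamma^T},\quad L=\sigma\Big(\frac{\bar C}{C}+20\lambda\Big),\quad \Delta=\frac{\sigma^2}{HL},\quad \kappa=10^6H.$$
Note that $\Delta\le\gamma^T/(40H^2)$. We have not optimized numerical constants.

## 5 Algorithm

Each iteration makes one reward update and one policy update.

**Policy update.** Put $\beta_t=\beta\gamma^t$ and define
$$V^\pi_\theta(s_t)=E^\pi\Big[\sum_{i=t}^T\Big(\gamma^ir_\theta(s_i,a_i)-\beta_i\log\frac{\pi(a_i|s_i)}{\pi_{\rm ref}(a_i|s_i)}\Big)\Big|s_t\Big],\qquad Q^\pi_\theta(s_t,a_t)=\gamma^tr_\theta(s_t,a_t)+V^\pi_\theta(s_{t+1}).$$
One step of soft policy iteration maps $\pi$ to the policy
$${\rm SPI}_\theta(\pi)(a|s_t)\propto\pi_{\rm ref}(a|s_t)\exp\big(Q^\pi_\theta(s_t,a)/\beta_t\big).$$

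**Reward update.** A *forked pair* $\xi=(x,I,y,y')$ is drawn from a policy $\pi$ as follows. Draw $x\sim\mathcal D$ and an independent index $I\in\{0,\dots,T\}$ with $P(I\le t)=\gamma^{T-t}$. Generate $I$ tokens from $\pi$, and complete them twice, independently, to obtain $y$ and $y'$. This resembles the vine sampler of [22]. Let $P_\pi$ be the law of $\xi$, and set
$$G_\theta(x,y)=\sum_{t=0}^T\nabla\log\pi_\theta(a_t|s_t),\qquad g(\theta;\xi)=\frac{\big(R(x,y)-R(x,y')\big)\big(G_\theta(x,y)-G_\theta(x,y')\big)}{2CH}.$$
Then $\|g\|\le1$. Write $h(\theta,\pi)=E_{\xi\sim P_\pi}\,g(\theta;\xi)$.

**Lemma 1.** *Under Assumption 1, $\nabla J(\theta)=\sigma h(\theta,\pi_{r_\theta})$. In particular, $\|\nabla J\|\le\sigma$.*

The algorithm maintains an estimate $v_k$ of $\nabla J(\theta_k)/\sigma$, a resolution $\rho_k$, and a clock $b_k$. The resolution grows when $\|v_k\|>\rho_k$ and shrinks when $\|v_k\|<\rho_k$. Let $\Pi$ denote projection onto the unit ball.

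> **Algorithm 1** Adaptive RESHAPE
>
> **Input:** $\theta_0$ and the constants of Subsection 4.2.
>
> **Initialize:** Set $\rho_0=1$ and $b_0=4$. Obtain $\pi_0$ by applying ${\rm SPI}_{\theta_0}$ to $\pi_{\rm ref}$ a total of $H$ times. Let $v_0$ be the average of $g(\theta_0;\cdot)$ over $n_0=\lceil\kappa\log4\rceil$ independent pairs from $P_{\pi_0}$.
>
> **For** $k=0,1,2,\dots$:
>
> 1. Set $\kappa_k=\kappa\log b_k$ and $\eta_k=\rho_k^2/\kappa_k$.
> 2. **Reward update:** $\theta_{k+1}=\theta_k+\dfrac{\sigma\rho_k}{HL\kappa_k}v_k$.
> 3. **Policy update:** $\pi_{k+1}={\rm SPI}_{\theta_{k+1}}(\pi_k)$.
> 4. Draw $\xi\sim P_{\pi_{k+1}}$, put $w=P_{\pi_k}(\xi)/P_{\pi_{k+1}}(\xi)$, and set
> $$v_{k+1}=\Pi\big[g(\theta_{k+1};\xi)+(1-\eta_k)\big(v_k-w\,g(\theta_k;\xi)\big)\big].$$
> 5. Set $\rho_{k+1}=\rho_k\exp\dfrac{\|v_k\|^2-\rho_k^2}{4\kappa_k}$ and $b_{k+1}=b_k+\dfrac{\|v_k\|^2+\rho_k^2}{\kappa_k}$.

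The weight $w$ is a product of token probability ratios and does not involve $\mathcal D$. Call an index $k$ *flat* if $\|v_k\|\le2\rho_k$, and *steep* otherwise. Let $\hat\theta_K$ be the iterate at the last flat index $k\le K$. The index $0$ is always flat.

**Remark on the estimator of RESHAPE.** The estimator in [1, Lemma 1] replaces a baseline conditioned on $s_t$ by one conditioned only on the prompt. The proof of [1, Theorem 1] does not account for this replacement, and the resulting bias need not vanish.

**Proposition 1.** *For every $\gamma\in[0.7,1]$ and $\beta>0$, there is an instance satisfying Assumption 1 with the following property. RESHAPE, run with any fixed batch size, any fixed number $m\ge2$ of responses, and step sizes proportional to $(k+1)^{-1/2}$, has*
$$\liminf_{K\to\infty}\frac1K\sum_{k<K}E\|\nabla J(\theta_k)\|^2>0.$$

## 6 Theoretical analysis

The main difficulty is that the step size must shrink near a plateau and grow again after leaving it. The policy lag and the sampling error have to stay controlled in both phases. We begin with the lag. Define
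$$D(\pi,\pi')=\sum_{t=0}^T\max_{s_t,a}\Big|\log\frac{\pi(a|s_t)}{\pi'(a|s_t)}\Big|.$$
Let $\delta_k=\|\theta_k-\theta_{k-1}\|$ for $k\ge1$, and $\delta_k=0$ for $k\le0$.

**Lemma 2** (lower-level policy tracking). *Under Assumption 1, $D(\pi_{r_\theta},\pi_{r_{\theta'}})\le\lambda\|\theta-\theta'\|$, and*
$$D(\pi_k,\pi_{r_{\theta_k}})\le2\lambda\sum_{i=0}^{T-1}\delta_{k-i}\quad(k\ge0),\qquad D(\pi_k,\pi_{k-1})\le5\lambda\sum_{i=0}^{T}\delta_{k-i}\quad(k\ge1).$$

For $\Theta\subseteq\mathbb R^d$, let $N_\Theta(\epsilon)$ be the least number of closed intervals of length $\epsilon\Delta$ that cover the *near-critical values*
$$\{J(\theta):\theta\in\Theta,\ \|\nabla J(\theta)\|\le\epsilon\sigma\}.$$
Define
$$\mathcal C_K(\Theta)=2+\inf_{n\in\{0,1,\dots\}}\Big\{\sum_{j=0}^nN_\Theta(2^{-j})+K4^{-n}\Big\}.$$

**Theorem 1** (upper-level reward convergence). *Let Assumption 1 hold. There are a universal constant $c$ and a random variable $\Gamma\ge1$, with $P(\Gamma>z)\le z^{-10}$ for $z\ge1$, such that the following holds almost surely. For every $K\ge1$ and every set $\Theta$ containing $\theta_0,\dots,\theta_{K-1}$,*
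$$\frac1K\sum_{k=0}^{K-1}\big(\|\nabla J(\theta_k)\|^2+\sigma^2\rho_k^2\big)\le c\,\Gamma^2H\sigma^2\,\frac{\mathcal C_K(\Theta)\log\mathcal C_K(\Theta)}{K}.\tag{2}$$
*For $\Theta=\mathbb R^d$, the bound holds in expectation with $5/4$ in place of $\Gamma^2$. Moreover, with probability at least $1-10^{-6}$,*
$$J(\theta_l)\ge J(\theta_k)-2\Delta\rho_k\qquad\text{for all }l\ge k\ge0.\tag{3}$$

Since $0\le J\le1$, we always have $N_\Theta(\epsilon)\le2/(\epsilon\Delta)$ for $\epsilon\le1$. Taking $2^n\asymp K^{1/3}$ gives the rate $O(K^{-2/3}\log K)$ under Assumption 1 alone. The factor $\sqrt{|\mathcal S||\mathcal A|}/(1-\gamma)$ from the analysis in [1] does not appear. Inequality (3) shows that the algorithm does not obtain small gradients by sacrificing correctness.

For faster rates, say that $J$ has *finitely many plateaus on $\Theta$* if there are a finite set $\mathcal Z\subset\mathbb R$ and a constant $M$ with
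$${\rm dist}(J(\theta),\mathcal Z)\le M\|\nabla J(\theta)\|\qquad\text{for all }\theta\in\Theta.\tag{4}$$
This allows local maxima, degenerate saddles, and suprema at infinity.

**Lemma 3** (plateaus of language model rewards). *Inequality (4) holds in each of the following cases.*

*(a) $\Theta=\mathbb R^d$, and the model belongs to (M1), (M2) or (M3).*

*(b) $\Theta$ is bounded, and the logits are real analytic on $\mathbb R^d$.*

*(c) $\Theta=\mathbb R^d$, $\mathcal D$ is uniform on $n$ prompts, and the following holds for some $\mu>0$. For every $\theta$, some unit vector $z$ satisfies $\langle z,\nabla p_x\rangle\ge\mu p_x(1-p_x)$ for all $x$, where $p_x(\theta)$ is the success probability of $\pi_{r_\theta}$ on $x$. Here one can take $|\mathcal Z|=n+1$ and $M=2/\mu$.*

Part (b) also follows from the classical Łojasiewicz inequality. Part (a) requires no bound on $\theta$. Part (c) gives explicit constants when one direction improves the log-odds of all prompts.

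**Theorem 2** (nearly $1/K$ convergence). *Let Assumption 1 hold.*

*(i) Suppose that (4) holds on $\mathbb R^d$, as it does for every model in (M1)–(M3). Put $N^*=|\mathcal Z|(1+2M\sigma/\Delta)$. For a universal constant $c$ and all $K\ge3$,*
$$\frac1K\sum_{k=0}^{K-1}E\|\nabla J(\theta_k)\|^2\le cH\sigma^2\,\frac{N^*\log K\cdot\log(N^*\log K)}{K}=O\Big(\frac{\log K\log\log K}{K}\Big).$$

*(ii) Consider the event that all iterates lie in a set on which (4) holds. Almost surely on this event, $\frac1K\sum_{k<K}\|\nabla J(\theta_k)\|^2=O(\log K\log\log K/K)$, the values $J(\theta_K)$ converge to some $J_\infty\in\mathcal Z$, and*
$$|J(\theta_K)-J_\infty|^2+\|\nabla J(\hat\theta_K)\|^2=O\Big(\frac{\log\log K}{K}\Big).$$

*(iii) Suppose that the logits are $C^p$ for an integer $p\ge2$. Almost surely on the event that the iterates are bounded,*
$$\frac1K\sum_{k<K}\|\nabla J(\theta_k)\|^2=O\big(K^{-2p/(2p+d)}\log K\big).$$

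*The constants in (ii) and (iii) may depend on the run.*

Liu et al. justify Assumption 1 for transformers by smoothness and boundedness of the trajectory [1, Appendix A.3]. For $C^\infty$ logits and a bounded trajectory, part (iii) gives $O(K^{-1+\epsilon})$ for every $\epsilon>0$. The algorithm is the same in all cases and does not use $\mathcal Z$, $M$, $p$ or $K$.

**Theorem 3** (lower bound). *For every $\gamma$ and $\beta$, there is a family of instances that differ only in $\mathcal D$, share one model in (M3), and satisfy (4) on $\mathbb R$ with $|\mathcal Z|=2$ and $M=1$. Consider any algorithm that knows everything except $\mathcal D$ and chooses $\theta_k$ after at most $n_0+Bk$ sampled prompts, where $B\ge1$. For every $K$, some instance in the family has*
$$\frac1K\sum_{k=0}^{K-1}E\|\nabla J(\theta_k)\|^2\ge\frac{\gamma^2}{1536BK}\log\Big(1+\frac{BK}{n_0+2}\Big).$$

The bound in Theorem 2(i) is uniform over this family. Its dependence on $K$ is therefore optimal up to the factor $\log\log K$.

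## 7 Conclusion

The rate of single-loop reward shaping is controlled by the set of objective values at which the hyper-gradient can be small. For broad classes of language models, these values cluster around finitely many levels. An adaptive variance-reduced update turns this structure into a nearly optimal rate, with one policy step and two responses per iteration.

## A Proof

### A.1 Preliminary theoretical results

**Soft values.** Put ${\rm LSE}_t(Q)(s_t)=\beta_t\log\sum_a\pi_{\rm ref}(a|s_t)e^{Q(s_t,a)/\beta_t}$. This operator is monotone and 1-Lipschitz in the maximum norm. It is the maximum over distributions $p$ of
$$\sum_ap(a)\Big[Q(s_t,a)-\beta_t\log\frac{p(a)}{\pi_{\rm ref}(a|s_t)}\Big],$$
and the unique maximizer is $p\propto\pi_{\rm ref}e^{Q/\beta_t}$. Backward induction gives the standard identities [23]
$$V^*_\theta={\rm LSE}_t(Q^*_\theta),\qquad \pi_{r_\theta}=\pi_{\rm ref}\,e^{(Q^*_\theta-V^*_\theta)/\beta_t},\qquad V_\theta^{{\rm SPI}_\theta(\pi)}\ge{\rm LSE}_t(Q^\pi_\theta)\ge V^\pi_\theta,\tag{5}$$
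where a star denotes the values of $\pi_{r_\theta}$.

**Concentration.** We use three standard inequalities.

- *Hoeffding.* If $EX=0$ and $|X|\le A$, then $Ee^X\le e^{A^2/2}$.
- *Pinelis* [24, Theorem 3.5]. Independent centered random vectors of Euclidean norm at most $A$ satisfy $P(\|\sum_{i=1}^nX_i\|\ge z)\le2e^{-z^2/(2nA^2)}$.
- *Ville.* A nonnegative supermartingale satisfies $P(\sup_kX_k>z)\le EX_0/z$. See [25] for its use in time-uniform bounds.

**Definable functions.** "Definable" refers to $\mathbb R_{\rm an}^{\mathbb R}$. This is the real field expanded by all real powers on $(0,\infty)$ and by all restrictions to compact boxes of functions analytic near those boxes. It is o-minimal and polynomially bounded [26]. Definability is preserved by arithmetic, composition, differentiation, infima and projections. We use three facts.

- **(D1) Choice** [27, Section 4]. A definable family of nonempty sets has a definable selection.
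- **(D2) Uniform monotonicity** [27, Section 4]. Let $f_z:E_z\to\mathbb R^d$, with $E_z\subseteq\mathbb R$, be a definable family. Each $E_z$ splits into points and open intervals, whose number is bounded independently of $z$. On each interval, $f_z$ is $C^1$ and has monotone coordinates.
- **(D3) Preparation** [28, Theorem 2.1]. If the coordinates in (D2) are positive, the splitting can be chosen so that, on each interval, each coordinate has the form $A|c-c_0|^{e}U(c)$. Here $A>0$, $c_0$ lies outside the interval, $1/2\le U\le2$, and $e$ belongs to a finite set independent of $z$.

### A.2 Proof of Lemma 1

All expectations are under $\pi_{r_\theta}$. By (1) and (5),
$$\nabla Q^*_\theta(s_t,a_t)=\nabla\log\pi_\theta(a_t|s_t)+\nabla V^*_\theta(s_{t+1}),\qquad\nabla V^*_\theta(s_t)=E[\nabla Q^*_\theta(s_t,a_t)|s_t].$$
Hence $\nabla V^*_\theta(s_t)=E[\sum_{i\ge t}\nabla\log\pi_\theta(a_i|s_i)|s_t]$. Put $\bar G_t=E[G_\theta|s_t]$, so that $\bar G_{T+1}=G_\theta$. Then
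$$\nabla\log\pi_{r_\theta}(a_t|s_t)=(\bar G_{t+1}-\bar G_t)/\beta_t.$$
The likelihood-ratio formula and $\gamma^{T-t}=P(I\le t)$ give
$$\beta\nabla J(\theta)=E\Big[R\sum_{t=0}^T\gamma^{T-t}(\bar G_{t+1}-\bar G_t)\Big]=E[R(G_\theta-\bar G_I)]=E\,{\rm Cov}(R,G_\theta\mid I,s_I).$$
Given $(I,s_I)$, the two responses of a forked pair are independent and identically distributed. The last expression therefore equals $CH\cdot h(\theta,\pi_{r_\theta})$. ∎

### A.3 Proof of Lemma 2

By (1), the functions $V^\pi_\theta$ and $Q^\pi_\theta$ are $CH$-Lipschitz in $\theta$ for each $\pi$. So are their maxima $V^*_\theta$ and $Q^*_\theta$. If two policies are proportional to $\pi_{\rm ref}e^{Q/\beta_t}$ and $\pi_{\rm ref}e^{Q'/\beta_t}$, their distance $D$ is at most
$$\frac{2H}{\beta\gamma^T}\|Q-Q'\|_\infty.\tag{6}$$
This proves the first claim.

After $j$ initialization steps, the policy is optimal at the last $j$ positions. Thus $\pi_0=\pi_{r_{\theta_0}}$. Set $(\theta_k,\pi_k)=(\theta_0,\pi_0)$ for $k<0$, so that $\pi_k={\rm SPI}_{\theta_k}(\pi_{k-1})$ for every integer $k$. Define
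$$\chi^k_t=\max_{s_t}\big(V^*_{\theta_k}-V^{\pi_{k-1}}_{\theta_k}\big)(s_t),\qquad\chi^k_{T+1}=0.$$
At position $t$ we have $0\le Q^*_{\theta_k}-Q^{\pi_{k-1}}_{\theta_k}\le\chi^k_{t+1}$. By (5), $V^{\pi_k}_{\theta_k}(s_t)\ge V^*_{\theta_k}(s_t)-\chi^k_{t+1}$. Changing $\theta_k$ to $\theta_{k+1}$ gives
$$\chi^{k+1}_t\le\chi^k_{t+1}+2CH\delta_{k+1}.$$
Iterating, $\chi^k_{t+1}\le2CH\sum_{i=0}^{T-1}\delta_{k-i}$ for all $t\ge0$. Now (6) proves the second claim. The third follows from the triangle inequality through $\pi_{r_{\theta_k}}$ and $\pi_{r_{\theta_{k-1}}}$. ∎

### A.4 Intermediate theoretical results

Write $h_k=h(\theta_k,\pi_k)$, $e_k=v_k-h_k$, and
$$m_k=\sqrt{\|v_k\|^2+\rho_k^2},\qquad\tau_k=\frac{m_k^2}{\kappa_k},\qquad\nu_k=\frac{\rho_km_k}{\kappa_k},\qquad\ell_k=\frac L\sigma\sum_{i=0}^T\delta_{k-i}.$$

We first record some bounds that hold on every run. Clearly $\|v_k\|\le1$ and $\kappa_k\ge\kappa$. Since $\log\rho+(1-\rho^2)/4\le0$ on $(0,1]$, induction gives $0<\rho_k\le1$. It follows that
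$$\eta_k\le\nu_k\le\tau_k\le\frac2\kappa,\qquad\nu_k^2=\eta_k\tau_k,\qquad b_{k+1}=b_k+\tau_k.$$
Using $b_k\log b_k\ge4$, and $|e^z-1|\le|z|+z^2$ for $|z|\le1$, we also obtain
$$1\le\frac{\kappa_{k+1}}{\kappa_k}\le1+\frac{\tau_k}4,\qquad|\rho_{k+1}-\rho_k|\le\frac{\rho_k\tau_k}{3}\le\nu_k.\tag{7}$$

**Lemma 4.** *The gradient of $J$ is $L$-Lipschitz, and $\|h_k-\nabla J(\theta_k)/\sigma\|\le\ell_k$. If $\ell_{k+1}\le1$, then every outcome of Step 4 satisfies $\|g(\theta_{k+1};\xi)-w\,g(\theta_k;\xi)\|\le\ell_{k+1}$.*

*Proof.* The function $g$ is $(\bar C/C)$-Lipschitz in $\theta$. A forked pair contains at most two sampled tokens per position, so $|\log(P_\pi/P_{\pi'})|\le2D(\pi,\pi')$. Hence
$$\|P_\pi-P_{\pi'}\|_1\le2\big(1-e^{-2D(\pi,\pi')}\big)\le4D(\pi,\pi').$$
It follows that $\|h(\theta,\pi)-h(\theta',\pi')\|\le(\bar C/C)\|\theta-\theta'\|+4D(\pi,\pi')$. Lemmas 1 and 2 now give the first two claims.

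For the last claim, put $\bar\delta=\sum_{i=0}^T\delta_{k+1-i}$. Lemma 2 gives $|\log w|\le10\lambda\bar\delta\le1/2$, so $|w-1|\le20\lambda\bar\delta$. The difference in question is at most $(\bar C/C+20\lambda)\bar\delta=\ell_{k+1}$. ∎

**Lemma 5.** *For all $k\ge0$, $\ell_{k+1}\le2\nu_k$ and $\ell_k\le4\nu_k$.*

*Proof.* We show by induction that $\nu_{k+1}\ge(1-\frac1{2H})\nu_k$. Suppose this holds at all earlier indices. Then $\nu_{k-i}\le2\nu_k$ for $0\le i\le\min(T,k)$. Step 2 gives $L\delta_{j+1}/\sigma\le\nu_j/H$ for all $j\ge0$. Therefore $\ell_{k+1}\le2\nu_k\le1$.

Write $v_{k+1}=\Pi[(1-\eta_k)v_k+U_k]$, where
$$U_k=\eta_kg(\theta_{k+1};\xi)+(1-\eta_k)\big(g(\theta_{k+1};\xi)-w\,g(\theta_k;\xi)\big).$$
Lemma 4 gives
$$\|U_k\|\le\eta_k+\ell_{k+1}\le3\nu_k.\tag{8}$$
Thus $\|v_{k+1}-v_k\|\le4\nu_k$. Together with (7), this gives $m_{k+1}\ge m_k-5\nu_k\ge(1-5/\kappa)m_k$. By (7), both $\rho_{k+1}/\rho_k$ and $\kappa_k/\kappa_{k+1}$ are at least $1-1/\kappa$. So $\nu_{k+1}\ge(1-7/\kappa)\nu_k$, which completes the induction.

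Finally, $\ell_0=0$, and $\ell_k\le2\nu_{k-1}\le4\nu_k$ for $k\ge1$. ∎

**Lemma 6.** *There is a random variable $\Gamma\ge1$, with $P(\Gamma>z)\le z^{-10}$ for $z\ge1$, such that for all $k$,*
$$\|e_k\|^2\le800\,\eta_k(2\log b_k+10\log\Gamma).\tag{9}$$

*Proof.* Let $\mathcal F_k$ be the history up to the computation of $v_k$. It determines $\theta_{k+1}$, $\pi_{k+1}$, $b_{k+1}$ and $\eta_{k+1}$. The importance weight gives $E[U_k|\mathcal F_k]=h_{k+1}-(1-\eta_k)h_k$.

Put $\zeta_k=U_k-E[U_k|\mathcal F_k]$. Since $h_{k+1}$ lies in the unit ball, the projection property and (8) yield
$$\|e_{k+1}\|\le\|(1-\eta_k)e_k+\zeta_k\|,\qquad\|\zeta_k\|^2\le36\eta_k\tau_k.$$
By Step 5 and (7),
$$\frac{(1-\eta_k)^2\eta_k}{\eta_{k+1}}\le\exp\Big(-\frac{2\rho_k^2}{\kappa_k}-\frac{\|v_k\|^2-\rho_k^2}{2\kappa_k}+\frac{\tau_k}4\Big)\le e^{-\tau_k/4}\le1-\frac{\tau_k}5.$$
In particular, $\|\zeta_k\|^2/\eta_{k+1}\le36\tau_k/(1-\eta_k)^2\le40\tau_k$.

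Set $Y_k=\|e_k\|^2/(800\eta_k)$. Expanding the square gives
$$Y_{k+1}\le\Big(1-\frac{\tau_k}5\Big)Y_k+\frac{\tau_k}{20}+X_k,\qquad X_k=\frac{(1-\eta_k)\langle e_k,\zeta_k\rangle}{400\eta_{k+1}}.$$
The variable $X_k$ is conditionally centered, and $X_k^2\le Y_k\tau_k/5$. By Hoeffding's inequality,
$$E[e^{Y_{k+1}}|\mathcal F_k]\le\exp\Big(Y_k-\frac{\tau_kY_k}{10}+\frac{\tau_k}{20}\Big)\le e^{Y_k}+\tau_k.$$
To check the last step, note that the exponent is at most $Y_k$ when $Y_k\ge1/2$. Otherwise the increase is at most $e^{1/2}(e^{\tau_k/20}-1)\le\tau_k$.

Since $\tau_k/b_{k+1}^2\le1/b_k-1/b_{k+1}$, the process $e^{Y_k}/b_k^2+1/b_k$ is a nonnegative supermartingale. Pinelis' inequality and $n_0\ge\kappa_0$ give $P(Y_0\ge z)\le2e^{-100z}$, so $Ee^{Y_0}\le2$. The supermartingale therefore has initial mean below $1$. Define
$$\Gamma^{10}=\max\Big\{1,\ \sup_ke^{Y_k}/b_k^2\Big\}.$$
Then (9) holds, and Ville's inequality gives the tail bound. ∎

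Call $k$ *good* if $b_k\ge\Gamma$. Since $b_k$ increases, every index after a good index is good. Define the potential
$$W_k=J(\theta_k)/\Delta-2\rho_k.$$

**Lemma 7.** *If $k$ is good, then $W_{k+1}-W_k\ge\rho_k\tau_k/3$. If $k$ is good and flat, then $\|\nabla J(\theta_k)\|\le3\sigma\rho_k$.*

*Proof.* At a good index, (9) gives $\|e_k\|^2\le9600\rho_k^2/\kappa\le\rho_k^2/100$. Lemmas 4 and 5 then give
$$\|v_k-\nabla J(\theta_k)/\sigma\|\le\rho_k/10+4\nu_k\le m_k/8.$$
At a flat index, $\|v_k\|\le2\rho_k$ and $m_k\le\sqrt5\rho_k$. This proves the second claim.

By $L$-smoothness, and by $e^z\le1+z+z^2$ for $|z|\le1$,
$$\frac{J(\theta_{k+1})-J(\theta_k)}\Delta\ge\frac{\rho_k}{\kappa_k}\Big(\|v_k\|^2-\frac{m_k^2}8-\frac{m_k^2}{2\kappa}\Big),$$
$$2(\rho_{k+1}-\rho_k)\le\frac{\rho_k}{\kappa_k}\Big(\frac{\|v_k\|^2-\rho_k^2}2+\frac{m_k^2}{8\kappa}\Big).$$
Subtracting gives $W_{k+1}-W_k\ge\rho_k\tau_k(\frac38-\frac1\kappa)\ge\rho_k\tau_k/3$. ∎

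### A.5 Proof of Theorem 1

Fix a run with $\Gamma<\infty$, and fix $K$, $\Theta$ and $n$. All sums below are over indices $k<K$. We first bound the clock $b_K=4+\sum_k\tau_k$.

*Steep indices.* Since $\rho_K\le1=\rho_0$, Step 5 gives
$$\sum_k\frac{\|v_k\|^2-\rho_k^2}{\kappa_k}\le0.$$
A steep summand is at least $3\tau_k/5$, and a flat summand is at least $-\tau_k$. Hence
$$\sum_k\tau_k\le3\sum_{k\text{ flat}}\tau_k.\tag{10}$$

*Indices that are not good.* These form an initial segment on which $b_k<\Gamma$. Their increments $\tau_k$ sum to at most $\Gamma$.

*Good flat indices.* Put such an index in class $0$ if $\rho_k>1/8$, and in class $j\ge1$ if $2^{-j-3}<\rho_k\le2^{-j-2}$. By Lemmas 1 and 7, every index in class $j$ satisfies
$$2^{-j}/8<\rho_k\le2^{-j},\qquad\|\nabla J(\theta_k)\|\le2^{-j}\sigma.$$
So $J(\theta_k)$ lies in one of $N_\Theta(2^{-j})$ intervals of length $2^{-j}\Delta$.

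Consider the indices of class $j$ assigned to one such interval. Their potentials lie in an interval of length $3\cdot2^{-j}$. The potential never decreases at a good index, and each of these indices raises it by at least $2^{-j}\tau_k/24$. Excluding the last of them, their increments $\tau_k$ therefore sum to at most $72$. Class $j$ thus contributes at most $73N_\Theta(2^{-j})$.

Each index in a class $j>n$ has $\tau_k\le5\rho_k^2\le4^{-n}$. Combining these bounds with (10) and taking the infimum over $n$ gives, with $\mathcal C_K=\mathcal C_K(\Theta)$,
$$b_K\le3\Gamma+219\,\mathcal C_K\le222\,\Gamma\,\mathcal C_K.\tag{11}$$

*From the clock to the gradient.* We have $\sum_km_k^2=\sum_k\kappa_k\tau_k\le\kappa b_K\log b_K$. Since $\eta_k\le\tau_k$, (9) gives
$$\sum_k\|e_k\|^2\le800\,b_K(2\log b_K+10\log\Gamma).$$
Lemmas 4 and 5 give $\|\nabla J(\theta_k)\|/\sigma\le2m_k+\|e_k\|$. Therefore, for universal constants $c'$ and $c$,
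$$\sum_k\Big(\frac{\|\nabla J(\theta_k)\|^2}{\sigma^2}+\rho_k^2\Big)\le9\sum_km_k^2+2\sum_k\|e_k\|^2\le c'H\Gamma\mathcal C_K\log(222\Gamma\mathcal C_K)\le cH\Gamma^2\mathcal C_K\log\mathcal C_K.$$
This is (2). The tail bound gives $E\Gamma^2\le1+\int_1^\infty z^{-5}dz=5/4$.

Finally, $P(\Gamma>4)\le4^{-10}<10^{-6}$. When $\Gamma\le4$, every index is good, and $W_l\ge W_k$ gives (3). ∎

### A.6 Justification of Assumption 1 and proof of Lemma 3

In (M1), the gradient of $\log\pi_\theta$ is a centered feature vector, and its Hessian is minus a feature covariance. Both are bounded. In (M2), the weights lie in a compact box, and $\tanh$ has bounded first and second derivatives. In (M3), the derivatives are continuous and periodic. Thus Assumption 1 holds in all three cases.

The key to Lemma 3 is to work in the coordinates $u_i=e^{\theta_i}$.

**Claim 1.** *Let $\Theta$ be $\mathbb R^d$ or an open box, and let $J$ be $C^1$. If $f(u)=J(\log u_1,\dots,\log u_d)$ is definable on $e^\Theta$, then (4) holds on $\Theta$.*

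*Proof.* Since $\partial_iJ=u_i\partial_if$, the sets
$$E_\epsilon=\{J(\theta):\theta\in\Theta,\ \|\nabla J(\theta)\|\le\epsilon\}\subseteq[0,1],\qquad\epsilon>0,$$
form a definable family. By (D1), there is a definable map $u(\epsilon,c)$, for $c\in E_\epsilon$, such that $\theta(c)=\log u(\epsilon,c)$ lies in $\Theta$ and satisfies
$$J(\theta(c))=c,\qquad\|\nabla J(\theta(c))\|\le\epsilon.$$
Apply (D2) and (D3) to this map. Let $n$ bound the number of pieces, and let $\bar e$ bound the absolute values of the exponents. Neither depends on $\epsilon$.

Let $[c_1,c_2]$ be the middle third of one of the intervals. The distances from $c_1$ and $c_2$ to any point outside the interval differ by a factor of at most $2$. By (D3),
$$|\theta_i(c_2)-\theta_i(c_1)|\le(\bar e+2)\log2.$$
The coordinates are monotone, so the curve $\theta([c_1,c_2])$ has length at most $M_0=d(\bar e+2)\log2$. Integrating $\nabla J$ along it gives $c_2-c_1\le M_0\epsilon$. Hence $E_\epsilon$ has Lebesgue measure at most $M\epsilon$, where $M=3nM_0$.

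The function $\varphi(c)=\inf\{\|\nabla J(\theta)\|:\theta\in\Theta,\ J(\theta)=c\}$ is definable on $J(\Theta)$. Apply (D2) to it, and let $\mathcal Z$ consist of the points and interval endpoints of the splitting.

Take $\theta\in\Theta$ with $c=J(\theta)\notin\mathcal Z$, and take $\epsilon>\|\nabla J(\theta)\|$. By monotonicity, $\varphi<\epsilon$ between $c$ and one endpoint of its interval. That open segment lies in $E_\epsilon$, so ${\rm dist}(c,\mathcal Z)\le M\epsilon$. Let $\epsilon$ decrease to $\|\nabla J(\theta)\|$. ∎

By (1) and (5),
$$e^{Q^*_\theta(s_t,a_t)}=e^{\gamma^tr_{\rm corr}(s_t,a_t)}\,\frac{\pi_\theta(a_t|s_t)}{\pi_{\rm ref}(a_t|s_t)}\,e^{V^*_\theta(s_{t+1})},\qquad e^{V^*_\theta(s_t)}=\Big(\sum_a\pi_{\rm ref}(a|s_t)\big(e^{Q^*_\theta(s_t,a)}\big)^{1/\beta_t}\Big)^{\beta_t}.$$
Thus $\pi_{r_\theta}$ and $J$ are obtained from the probabilities $\pi_\theta(a|s)$ by finitely many arithmetic operations and real powers of positive quantities. Consequently $J$ inherits definability in $u$, analyticity, and $C^p$ regularity from $\pi_\theta$.

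*Part (b).* Enclose $\Theta$ in a bounded open box. The function $f$ is analytic near the closure of the image of this box. Its restriction to that image is therefore definable, and Claim 1 applies.

*Part (a).* In (M1), each exponentiated logit is a constant times a product of real powers of the $u_i$. In (M2), $\tanh\theta_i=(u_i^2-1)/(u_i^2+1)$, and $\pi_\theta$ is an analytic function of weights in a compact box. In both cases $f$ is definable on $(0,\infty)^d$, and Claim 1 applies. In (M3), apply part (b) to a period cell.

*Part (c).* Take $\mathcal Z=\{\gamma^Tj/n:0\le j\le n\}$. Rounding each $p_x$ to $0$ or $1$ gives
$${\rm dist}(J,\mathcal Z)\le\frac{2\gamma^T}{n}\sum_xp_x(1-p_x)\le\frac2\mu\langle z,\nabla J\rangle\le\frac2\mu\|\nabla J\|.\qquad∎$$

### A.7 Proof of Theorem 2

*Part (i).* Under (4), the values covered by $N_\Theta(\epsilon)$ lie within $M\sigma\epsilon$ of $\mathcal Z$. Hence $N_\Theta(\epsilon)\le N^*$. Choosing $n=\lceil\log_4K\rceil$ gives
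$$\mathcal C_K(\Theta)\le3+N^*(2+\log_4K).$$
Theorem 1 now proves part (i) and the first claim of part (ii).

*Part (ii).* By (11), $\kappa_K=O(\log\log K)$. We next check that $b_k\to\infty$. Otherwise $\sum_k\tau_k<\infty$ and $\kappa_k$ is bounded. Step 5 then keeps $\rho_k$ bounded away from zero, which contradicts $\tau_k\ge\rho_k^2/\kappa_k$. So all large indices are good.

By Lemma 7, the bounded sequence $W_k$ eventually increases to a limit $W_\infty$. By (7), $|\rho_{k+1}-\rho_k|\le W_{k+1}-W_k$ for large $k$, so $\rho_k$ converges. Its limit is zero by (2). Thus $J(\theta_k)\to J_\infty=\Delta W_\infty$. For large $k$, the gap $\psi_k=W_\infty-W_k$ satisfies
$$\psi_k\ge\sum_{i\ge k}|\rho_{i+1}-\rho_i|\ge\rho_k>0.\tag{12}$$

Steep indices increase $\rho_k$, so infinitely many indices are flat. At large flat indices, Lemma 7 and (4) give ${\rm dist}(J(\theta_k),\mathcal Z)\le3M\sigma\rho_k$. Hence $J_\infty\in\mathcal Z$, and $J_\infty$ is eventually the point of $\mathcal Z$ nearest to $J(\theta_k)$. It follows that $\psi_k\le A\rho_k$ at large flat indices, where $A=2+3M\sigma/\Delta$.

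For large $K$, let $k\le K$ be the last flat index. One step cannot halve $\rho$, and the later steps increase it, so $\rho_k\le2\rho_K$. Therefore $\psi_K\le\psi_k\le2A\rho_K$. Lemma 7 gives
$$\psi_K-\psi_{K+1}\ge\frac{\rho_K^3}{3\kappa_K}\ge\frac{\psi_K^3}{24A^3\kappa_K}.$$
By convexity of $z\mapsto z^{-2}$,
$$\psi_{K+1}^{-2}\ge\psi_K^{-2}+\frac1{12A^3\kappa_K}.$$
Since $\kappa_K$ increases, summation gives $\psi_K^2=O(\kappa_K/K)=O(\log\log K/K)$. Finally, (12) and Lemma 7 give
$$|J(\theta_K)-J_\infty|=\Delta|2\rho_K-\psi_K|\le\Delta\psi_K,\qquad\|\nabla J(\hat\theta_K)\|\le6\sigma\psi_K.$$

*Part (iii).* We show that $N_\Theta(\epsilon)=O(\epsilon^{-d/p})$ for bounded $\Theta$. This is Yomdin's bound [21], and we include a short version of the argument.

For a polynomial $P$ of degree less than $p$ and for $\delta>0$, consider the set
$$\{P(z):z\in[0,1]^d,\ \|\nabla P(z)\|\le\delta\}.$$
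These sets form a definable family in $\delta$ and the coefficients of $P$. Select a point $z$ for each value by (D1), and apply (D2). A curve in $[0,1]^d$ with monotone coordinates has length at most $d$. So the set is a union of a bounded number of points and intervals, each of length at most $d\delta$. The bound on their number depends only on $d$ and $p$.

Cover $\Theta$ by $O(\epsilon^{-d/p})$ cubes of side $\epsilon^{1/p}$, and rescale each to $[0,1]^d$. The rescaled $J$ differs from its Taylor polynomial $P$ of degree $p-1$ by $O(\epsilon)$, in both value and gradient, uniformly over the cubes. Points with $\|\nabla J\|\le\epsilon\sigma$ therefore have $\|\nabla P\|=O(\epsilon)$. Each cube thus contributes $O(1)$ intervals of length $\epsilon\Delta$.

Choosing $2^n\asymp K^{p/(2p+d)}$ gives $\mathcal C_K(\Theta)=O(K^{d/(2p+d)})$. Theorem 1 completes the proof. ∎

### A.8 Proofs of Theorem 3 and Proposition 1

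Both proofs use the same family. Let $T=1$ and $d=1$, let the vocabulary be $\{0,1\}$, and let $\pi_{\rm ref}$ be uniform. There are two prompts $x^0$ and $x^1$, with probabilities $q$ and $1-q$. A response to $x^i$ is correct exactly when $a_i=1$. Put
$$p_0(\theta)=\frac{2+\sin\theta}4,\qquad p_1(\theta)=\frac{2+\cos\theta}4,\qquad z_i(\theta)=\beta\gamma^i\log\frac{p_i}{1-p_i}-\gamma.$$
On prompt $x^i$, the model $\pi_\theta$ gives the event $a_i=1$ log-odds $z_i(\theta)$. The other token is independent and uniform. This model belongs to (M3).

By (5), $\pi_{r_\theta}$ keeps the other token uniform and gives $a_i=1$ log-odds $(z_i+\gamma)/\beta_i$. Its success probability on $x^i$ is therefore $p_i$, and
$$J=\gamma\big(qp_0+(1-q)p_1\big),\qquad\frac4\gamma J'(\theta)=q(\cos\theta+\sin\theta)-\sin\theta.\tag{13}$$
We can write $J=\gamma/2+A\sin(\theta+\phi)$ with $A>0$. Since $1-|\sin|\le|\cos|$, inequality (4) holds with $\mathcal Z=\{\gamma/2\pm A\}$ and $M=1$.

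**Proof of Theorem 3.** We use a standard Bayesian argument. Draw $q$ uniformly from $[0,1]$. Condition on the first $n=n_0+Bk$ prompts and on all other randomness of the algorithm, which is independent of $q$. This determines $\theta_k$.

The number $j$ of occurrences of $x^0$ is uniform on $\{0,\dots,n\}$. Given $j$, the posterior of $q$ is ${\rm Beta}(j+1,n-j+1)$. Its variance $\mathcal V$ has mean
$$E\mathcal V=\frac1{n+1}\sum_{j=0}^n\frac{(j+1)(n-j+1)}{(n+2)^2(n+3)}=\frac1{6(n+2)}.$$

If $|\cos\theta_k+\sin\theta_k|\ge1/4$, then by (13) the conditional second moment of $4J'(\theta_k)/\gamma$ is at least $\mathcal V/16$. Otherwise $|\sin\theta_k|\ge1/2$, so $|4J'(\theta_k)/\gamma|\ge1/4$ for every $q$, and the same bound holds. Hence
$$E\,J'(\theta_k)^2\ge\frac{\gamma^2}{1536(n_0+Bk+2)}.$$
Sum over $k<K$ and compare the sum with an integral. Some value of $q$ attains at least the average over the prior. ∎

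**Proof of Proposition 1.** Take $q=1/2$. In this instance, each policy step of RESHAPE returns $\pi_{r_{\theta_k}}$ exactly. Indeed, one step is always exact at the last position. On $x^0$, the previous policy is uniform at the last position, which is optimal for every $\theta$. On $x^1$, the two first tokens have equal values by symmetry.

By (1), the estimator of [1, Lemma 1] is a batch average of terms
$$\frac1{m\beta}\sum_{j=1}^m\Big(S^j-\frac1m\sum_{l=1}^mS^l\Big)R^j,\qquad S=\nabla\log\pi_\theta(a_0|s_0)+(1+\gamma)\nabla\log\pi_\theta(a_1|s_1),$$
where superscripts index independent responses to one prompt. Given the prompt, such a term has mean $\frac{m-1}{m\beta}{\rm Cov}(S,R)$. On $x^i$,
$${\rm Cov}\big(\nabla\log\pi_\theta(a_i|s_i),R\big)=z_i'\,p_i(1-p_i)=\beta\gamma^ip_i'.$$
The estimator is therefore bounded and is unbiased for the derivative of a different function,
$$\tilde J=\frac{m-1}{2m}\big(p_0+\gamma(1+\gamma)p_1\big).$$

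The function $\tilde J$ is bounded and has a bounded second derivative. With step sizes $\alpha_k\propto(k+1)^{-1/2}$,
$$E\tilde J(\theta_{k+1})\ge E\tilde J(\theta_k)+\alpha_kE\tilde J'(\theta_k)^2-O(\alpha_k^2).$$
Summation gives $\frac1K\sum_{k<K}E\tilde J'(\theta_k)^2\to0$.

Since $\gamma(1+\gamma)\ne1$, the vector $(J',\tilde J')$ is an invertible linear image of $(\cos\theta,\sin\theta)$. So $J'^2+\tilde J'^2\ge c_0$ everywhere, for some $c_0>0$. It follows that $\liminf_K\frac1K\sum_{k<K}EJ'(\theta_k)^2\ge c_0$. ∎

## B Limitations

As in [1], each soft policy iteration step is exact, and the analysis does not cover its approximation by GRPO or similar methods. The constants $\mathcal Z$ and $M$ in Lemma 3(a) and (b) are not explicit. They depend on the model and the data, and they may be very large. The constant $L$ contains the factor $\gamma^{-T}$, which comes from (1) and is bounded when $1-\gamma\le1/H$. The algorithm needs upper bounds on $C$ and $\bar C$, its numerical constants are conservative, and we report no experiments. The guarantees concern stationarity and approximate ascent rather than global optimality. We do not know whether the factor $\log\log K$ in Theorem 2(i) can be removed.
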